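# When marginal effects determine direct effects: a half-degree threshold for sparse Gaussian chain graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian chain graph model, the direct effects $\Psi$ of $p$ covariates on $q$ outcomes and the residual precision matrix $\Omega$ produce the marginal effects $B=\Psi\Omega^{-1}$. A strong experimental design reveals $B$ to any accuracy, but it has been suggested that design cannot do the same for $\Psi$. We determine when it can.

Suppose the outcomes form a random $d$-regular network, with $d\ge4$, and each is directly affected by $s$ randomly chosen covariates. If $p-s\ge d/2+2$, then $B$ alone generically determines the network, the targets of every covariate, and $(\Psi,\Omega)$ up to one scalar. If $p-s<d/2+1$, this fails even when both supports are known. The threshold does not grow with $q$ and is about half of what the classical order condition requires.

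For bounded-degree networks with few short cycles, we also give a necessary and sufficient combinatorial condition for design to reduce the estimation risk of $\Psi$ by an arbitrarily large factor. A polynomial-time estimator achieves the reduction, even when $q$ far exceeds the sample size.

## 1 Introduction

### 1.1 Motivation: designing experiments for direct effects

A drug may act on a few microbial species and still shift the abundance of all of them, because the species interact. Larger doses make the overall shifts easier to measure. Do they also make it easier to separate the drug's direct action from the community's response?

Shen, Solís-Lemus and Deshpande (2022) study direct effects with the Gaussian chain graph model
$$
\mathbf y\mid \mathbf x\sim\mathcal N(\Omega^{-1}\Psi^\top\mathbf x,\ \Omega^{-1}),\tag{1}
$$
in which the $p\times q$ matrix $\Psi$ and the positive definite $q\times q$ matrix $\Omega$ are sparse. Their posterior contraction rate for $B=\Psi\Omega^{-1}$ improves with the design, while their rate for $\Psi$ does not. They read this as evidence that design cannot, in general, improve the estimation of direct effects. The reasoning is that $\Psi=B\Omega$ inherits the error in $\Omega$, which must be learned from the residuals.

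### 1.2 Reading direct effects from marginal effects

Sparsity gives a second source of information about $\Omega$. Each zero of $\Psi$ is a linear equation:
$$
\sum_{l}B_{jl}\,\omega_{lk}=0\qquad\text{whenever }\psi_{jk}=0.\tag{2}
$$
A strong design makes the coefficients of these equations accurate. The value of design therefore depends on the rank of the system (2).

Suppose outcome $k$ has $d$ neighbours and is directly affected by $s$ covariates. Column $k$ of $\Omega$ then has $d$ unknown ratios and satisfies $p-s$ equations, so solving one column at a time requires $p-s\ge d$. Because $\Omega$ is symmetric, however, the whole system has only $(d/2+1)q$ unknowns. This suggests that $p-s\ge d/2+1$ might suffice.

The count is not a proof. When $p-s<d$, no column can be solved by itself. The coefficients in (2) are not independent: each appears in several equations, and all are functions of the unknown $\Omega$. Finally, the analyst usually does not know which entries of $\Psi$ and $\Omega$ vanish.

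### 1.3 Our contributions

We show that the count is nevertheless right. On random regular networks, one covariate beyond the counting bound suffices for $B$ to identify the entire chain graph, with both supports unknown (Theorem 1). For example, eight covariates identify an arbitrarily large network of degree ten in which each outcome has one parent. Solving column by column would need eleven, even with known supports.

We then determine what designs of bounded strength can achieve as $q\to\infty$ (Theorem 2). For networks with few short cycles, an integer $\delta$ computed from the two supports decides the matter. The normalized risk of estimating $\Psi$ can be made arbitrarily small by design if and only if $\delta/q\to0$. For regular networks, this happens exactly when $p-s\ge d/2+1$.

Section 2 reviews related work. Section 3 defines $\delta$ and our estimator, and Section 4 states the results. Section 5 discusses their limits. All proofs are in the Supplementary Materials.

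## 2 Background

### 2.1 Design in Gaussian chain graph models

Shen and Solís-Lemus (2020) observed that prior knowledge about a treatment's specificity can carry information about the network. They left the theory of such designs open. Using Laplace approximations, Shen and Solís-Lemus (2021) found that design does not affect the marginal posterior precision of $\Omega$ under flat or Normal–Wishart priors, and has a bounded effect under the other priors they considered. We study exact zeros in $\Psi$, whose locations need not be known.

### 2.2 Network identification & ranks of sparse matrices

The requirement $p-s\ge d$ is the order condition for simultaneous equations (Koopmans, 1949). Restrictions across equations can relax it, and identification then reduces to a Jacobian rank condition (Rothenberg, 1971). Our task is to evaluate that rank.

Kholodenko et al. (2002) reconstruct a network from steady-state responses by perturbing every node. For directed networks with known support, identification from partial experiments is characterized by disjoint paths or maximum flows (Hendrickx, Gevers and Bazanella, 2019; Gross and Blüthgen, 2020). Wai et al. (2016) and Pfister and Peters (2022) give conditions for recovering sparse equations with unknown support. These criteria treat one node at a time, so in our setting they cannot go below $p-s=d$. Van Waarde, Tesi and Camlibel (2018) exploit symmetry but observe dynamics. We know of no earlier result that reaches the half-degree bound on random networks.

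Our proofs borrow several ideas.

- The link between minors of covariance matrices and disjoint paths is developed by Sullivant, Talaska and Draisma (2010).
- The system (2) has the form of a Tanner (1981) code. It also resembles the stress equations in the rigidity approach to matrix completion (Singer and Cucuringu, 2010).
- Controlling small singular values through a determinant follows Lück (1994), and the use of random signs recalls Godsil and Gutman (1981).
- Bordenave, Lelarge and Salez (2011) computed ranks of sparse random graphs from their local limits.
- Our last step resembles the minimum-distance argument for expander codes (Sipser and Spielman, 1996).

## 3 Introducing allocations

### 3.1 The allocation number

Let $G$ be the graph of $\Omega$, with edge set $E$. Write $N[k]$ for the set consisting of $k$ and its neighbours. The *parents* of outcome $k$ and the *targets* of covariate $j$ are
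$$
\mathrm{pa}(k)=\{j:\psi_{jk}\neq0\},\qquad \mathrm{ch}(j)=\{k:\psi_{jk}\ne0\}.
$$
Put $\Sigma=\Omega^{-1}$, and let $\omega_k$ be column $k$ of $\Omega$.

Let $\mathcal S_G$ be the space of symmetric matrices supported on the diagonal and the edges of $G$. It has dimension $m=q+|E|$, and we give it the Euclidean norm $|\cdot|$ of its $m$ free entries. For a family $J=(J_k)$ of subsets of $[p]$, define
$$
M_J:\mathcal S_G\to\bigoplus_k\mathbb R^{J_k},\qquad M_J\Delta=\big((B\Delta)_{jk}\big)_{k\in[q],\,j\in J_k}.
$$
We write $M$ when $J_k=[p]\setminus\mathrm{pa}(k)$, and $M_{\rm all}$ when $J_k=[p]$. For small $\Delta\in\ker M$, the pair $(\Psi+B\Delta,\Omega+\Delta)$ has the same supports and marginal effects as $(\Psi,\Omega)$. It has the same $\Psi$ exactly when $\Delta\in\ker M_{\rm all}$.

For $I\subseteq[p]$, call a set $T$ of outcomes *$I$-linked* if there are $|T|$ vertex-disjoint paths in $G$ that end in $T$ and start at targets of distinct covariates in $I$. Paths of length zero are allowed.

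**Definition 1.** An *allocation* for $J$ is a choice of $J_k$-linked sets $T_k\subseteq N[k]$ such that no edge $kl$ has both $l\in T_k$ and $k\in T_l$. The *allocation number* $r_J$ is the largest value of $\sum_k|T_k|$.

An allocation hands each free entry of $\Omega$ to at most one outcome, whose equations are to account for it. Write $r$ and $r_{\rm all}$ for the allocation numbers corresponding to $M$ and $M_{\rm all}$, and set
$$
\delta=r_{\rm all}-r.
$$
These numbers depend only on the supports and can be computed by maximum flow.

### 3.2 An estimator that uses the design

Let $X$ be the $n\times p$ design matrix. Let $\hat B$ be the least squares estimate and $\hat\Sigma$ the unbiased residual covariance matrix. Put $a_n=\sqrt{\log(nq)/n}$. The estimator uses a tuning constant $\gamma\ge1$ and the bound $\kappa$ from Assumption A4 below.

1. Apply CLIME (Cai, Liu and Luo, 2011) to $\hat\Sigma$, with tuning parameter a large multiple of $a_n$. Threshold at $1/(4\kappa)$ to obtain $\check\Omega$ and a graph $\hat G$. Threshold $\hat B\check\Omega$ at the same level to estimate the parent sets.
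2. Let $\tilde\Omega$ be the restriction of $2\check\Omega-\check\Omega\hat\Sigma\check\Omega$ to the diagonal and the edges of $\hat G$. This is the bias correction of Janková and van de Geer (2015).
3. Form $\hat M$ from $\hat B$ and the estimated supports, and set
$$
\hat\Omega=\mathop{\rm argmin}_{A\in\mathcal S_{\hat G}}\big\{|A-\tilde\Omega|^2+\gamma|\hat MA|^2\big\},\qquad\hat\Psi=\hat B\hat\Omega.
$$

Finally, clip all entries of both estimates to $[-2\kappa,2\kappa]$. Every step runs in polynomial time.

## 4 Asymptotic theory

### 4.1 Proof strategy

The main task is to show that $M_J$ has nearly $r_J$ singular values bounded away from zero. We attach a sign to each end of each edge in the system (2). For some choice of signs, the terms of a large minor do not cancel, so the signed system has many large singular values. On a tree, the signs can be removed by changing the signs of rows and columns. When $G$ has few short cycles, the signed and original systems therefore have nearly the same singular value distribution.

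This gives the risk bounds, and it identifies all but $o(q)$ parameters. To identify the rest, we set one covariate aside and differentiate a competing factorization of $B$ with respect to that covariate's direct effects. The competitor must then share almost all its columns with $\Omega$, up to scale. Expansion forces it to share all of them.

### 4.2 Identification from marginal effects

Throughout, $q\to\infty$ while $p$, $d$, $s$ and $\kappa\ge2$ stay fixed. Each result uses some of the following assumptions.

- **A1** Few short cycles: $G$ has maximum degree at most $d$. For each fixed $R$, the ball of radius $R$ induces a tree around all but $o(q)$ vertices.
- **A2** Random targets: the sets $\mathrm{pa}(k)$ are independent, and $\mathbb P(j\in\mathrm{pa}(k))\ge1/\kappa$ for all $j,k$.
- **A3** Expansion: $G$ is $d$-regular with $d\ge4$. For some fixed $h>0$, at least $h|U|$ edges leave each set $U$ with $|U|\le q/2$, and at most $1.1|U|$ edges lie inside each set with $|U|\le hq$.
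- **A4** Bounded parameters: the absolute row sums of $\Omega$ and $\Sigma$ are at most $\kappa$. The non-zero entries of $\Omega$ and $\Psi$ have absolute values in $[1/\kappa,\kappa]$. The matrix $\Omega$ is deterministic. Given the parent sets, the non-zero entries of $\Psi$ are independent, with densities bounded by $\kappa$.

A uniformly random $d$-regular graph with $d\ge4$ satisfies A1 and A3 with probability tending to one (Wormald, 1999; Hoory, Linial and Wigderson, 2006).

Call $(\Psi,\Omega)$ *generic* if the non-zero entries of $\Psi$ and the $m$ free entries of $\Omega$ are algebraically independent over $\mathbb Q$. Almost every pair with given supports is generic.

Call $(\Psi',\Omega')$, with $\Omega'$ positive definite, a *competitor* if its graph has maximum degree at most $d$, each outcome has at most $s$ parents, and $\Psi'$ has no more non-zero entries than $\Psi$. The supports of a competitor are otherwise arbitrary.

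**Theorem 1 (Half-degree threshold).** *Assume A1–A3 and $|\mathrm{pa}(k)|\le s$ for all $k$. With probability tending to one over the parent sets, the following hold for every generic $(\Psi,\Omega)$ with these supports.*

*(a) If $p-s\ge d/2+2$, every competitor with $\Psi'\Omega'^{-1}=\Psi\Omega^{-1}$ equals $(\lambda\Psi,\lambda\Omega)$ for some $\lambda>0$.*

*(b) If every outcome has exactly $s$ parents and $p-s<d/2+1$, the pairs with the same supports and marginal effects as $(\Psi,\Omega)$ give a family of matrices $\Psi'$ of dimension at least $q/3$.*

The scalar $\lambda$ can never be read from $B$. It cancels from the conditional effects $\psi_{jk}/\omega_{kk}$ and from the partial correlations, so part (a) identifies these exactly. Since only the mean is used, the conclusion survives additive measurement error and hidden common causes of the outcomes.

**Corollary 1 (Recovery from $p$ observations).** *Suppose the conclusion of Theorem 1(a) holds. Observe $Y=tX_0B+\mathcal E$, where $X_0$ is a fixed $n\times p$ matrix of rank $p$ and $\mathcal E$ is any fixed noise matrix. Use the likelihood (1) with any prior whose support is a compact set of competitors containing $(\Psi,\Omega)$. As $t\to\infty$, the posterior probability of the true supports tends to one, and the posterior of each $\psi_{jk}/\omega_{kk}$ concentrates at its true value.*

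Thus $n=p=\lceil d/2\rceil+s+2$ sufficiently strong experiments recover a network of any size.

### 4.3 The value of a design

Corollary 1 lets the strength of the design depend on $q$. The next lemma allows us to keep it bounded.

**Lemma 1 (Singular value count).**

*(a) For all parameter values and all $J$, $\operatorname{rank}M_J\le r_J$.*

*(b) Assume A1, A2 and A4. For every $\epsilon>0$ there is $\eta>0$ such that, for large $q$ and with probability at least $1-\epsilon$, every $M_J$ has at least $r_J-\epsilon q$ singular values larger than $\eta$.*

Let $\mathcal N$ be the set of pairs that have the same supports as $(\Psi,\Omega)$ and differ from it by at most $\sqrt{a_n}$ in each entry. Define the normalized local risk
$$
\mathcal R(\hat\Psi,X)=\frac nq\sup_{(\Psi',\Omega')\in\mathcal N}\mathbb E_{\Psi',\Omega'}\|\hat\Psi-\Psi'\|_F^2,
$$
and define $\mathcal R(\hat\Omega,X)$ in the same way.

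**Theorem 2 (What design can achieve).** *Assume A1, A2, A4 and $\log^2q=o(n)$. There is $C=C(p,d,\kappa)$ with the following property. For every $\epsilon>0$ there are constants $\gamma,c>0$ such that, for large $q$ and with probability at least $1-\epsilon$ over $\Psi$:*

*(a) For every design with $X^\top X\succeq n\gamma^2I$, the estimator of Section 3.2 satisfies*
$$
\mathcal R(\hat\Psi,X)\le C\,\frac{\delta}{q}+\epsilon,\qquad \mathcal R(\hat\Omega,X)\le C\,\frac{m-r}{q}+\epsilon.
$$

*(b) For every design and every estimator, $\mathcal R(\hat\Psi,X)\ge c\,(\delta/q-\epsilon)$.*

Theorem 2 needs neither regularity, nor expansion, nor genericity of $\Omega$. The estimator in (a) does not know the supports, while those in (b) may.

**Corollary 2 (Regular networks).** *Assume A1 and A2. If $G$ is $d$-regular with $d\ge2$ and each outcome has exactly $s\ge1$ parents, then in probability*
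$$
\delta/q\longrightarrow\min\{p,\ d/2+1\}-\min\{p-s,\ d/2+1\}.
$$
*In the setting of Theorem 2, design can therefore make the normalized risk of $\Psi$ arbitrarily small if and only if $p-s\ge d/2+1$.*

The suggestion of Shen, Solís-Lemus and Deshpande is thus correct below the threshold, for every estimator and every design. At and above the threshold it fails.

## 5 Discussion

In a sparse chain graph, covariates that do not act directly on an outcome serve as instruments for it. Symmetry lets two neighbouring outcomes share the work of determining the edge between them. On networks with few short cycles, this halves the number of instruments needed.

Short cycles can be a real obstruction. If $G$ contains the complete bipartite graph $K_{p+1,p+1}$, there are non-zero vectors $u,v$, supported on its two sides, with $Bu=Bv=0$. Then $uv^\top+vu^\top\in\ker M_{\rm all}$, so $B$ does not determine $\Omega$ up to scale. This can occur at degree $d$ whenever $p<d$.

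Our results have other limits. Theorem 1 leaves one value undecided, $p-s=\lceil d/2\rceil+1$, although Corollary 2 covers it for estimation. We give no efficient algorithm for factoring $B$ alone, since our estimator finds the graph from the residuals. We also do not determine the best dependence of $\gamma$ on $\epsilon$. Finally, A2 requires each covariate to affect a fixed, though arbitrarily small, fraction of the outcomes. Covariates with boundedly many targets would need a different argument.

---

# Supplementary Materials

Section S1 relates minors to paths. Section S2 proves Lemma 1 and Corollary 2. Section S3 proves Theorem 1 and Corollary 1, and Section S4 proves Theorem 2. For a set $U$ of outcomes, $\Gamma(U)$ is the set of vertices outside $U$ with a neighbour in $U$. Constants $C$ depend only on the fixed constants in the assumptions being used.

## S1 Paths and minors

Let $A\in\mathcal S_G$ be invertible and let $|S|=|T|$. Jacobi's complementary minor identity, followed by the permutation expansion of the determinant, gives the standard formula
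$$
\det (A^{-1})_{S,T}\cdot\det A=\sum_{\mathcal P}\pm\Big(\prod_{e\in\mathcal P}A_e\Big)\det A_{-\mathcal P}.\tag{S1}
$$
The sum runs over systems $\mathcal P$ of $|S|$ disjoint paths from $S$ to $T$. The matrix $A_{-\mathcal P}$ is the principal submatrix on the vertices that $\mathcal P$ does not cover.

For $|I|=|T|$, the Cauchy–Binet formula gives $\det B_{I,T}=\sum_S\det\Psi_{I,S}\det\Sigma_{S,T}$. Together with (S1), this shows that
$$
\det B_{I,T}\ne0\quad\Longrightarrow\quad T\text{ is }I\text{-linked}.\tag{S2}
$$

**Lemma S1.** *Let $(\Psi,\Omega)$ be generic.*

*(a) If $T$ is $I$-linked, then $B_{I,T}$ has rank $|T|$. Also, $\operatorname{rank}\Sigma_{S,T}$ is the least size of a vertex set meeting all paths from $S$ to $T$.*

*(b) Every non-zero $x\in\mathbb R^q$ satisfies $|\operatorname{supp}(\Omega x)|\ge|\Gamma(\operatorname{supp}x)|+1$.*

*Proof.* (a) Given a system of disjoint paths, set to zero all edge weights off the paths, and all direct effects except those that start the paths. The corresponding square submatrix of $B$, or of $\Sigma$, then has exactly one non-zero entry in each row and column. Its determinant is therefore a non-zero rational function over $\mathbb Q$, so it does not vanish at a generic point. Formula (S1) and Menger's theorem complete the statement about $\Sigma$.

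(b) Put $w=\Omega x$, $U=\operatorname{supp}x$ and $T=\operatorname{supp}w$. We may assume that $\Gamma(U)$ is non-empty. Let $Z$ be a smallest set meeting all paths from $T$ to $U^c$. Since $\Sigma_{U^c,T}w_T=0$, part (a) gives $|Z|=\operatorname{rank}\Sigma_{U^c,T}<|T|$.

By the global Markov property, every set $S$ separated from $T$ by $Z$ satisfies
$$
\Sigma_{S,T}=\Sigma_{S,Z}\Sigma_{Z,Z}^{-1}\Sigma_{Z,T}.
$$
Taking $S=U^c$ shows that $\Sigma_{U^c,Z}$ has full column rank, and hence that $\Sigma_{Z,T}w_T=0$. Thus $x$ vanishes at every vertex separated from $T$ by $Z$.

Each vertex of $U$ is therefore joined to $T$ by a path avoiding $Z$. Extending such a path by one edge shows that $\Gamma(U)\subseteq Z$. ∎

## S2 Counting singular values

Block $k$ of $M_J$ is the matrix $B_{J_k,N[k]}$, acting on the coordinates $(\Delta_{lk})_{l\in N[k]}$.

*Proof of Lemma 1(a).* Expand a non-zero minor of maximal size along these blocks of rows. Some term $\pm\prod_k\det B_{I_k,T_k}$ is non-zero, and it uses each column once. By (S2), $(T_k)$ is an allocation. ∎

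### S2.1 Local minors

Let $H$ be the ball of radius $R_1$ about $k$, and suppose that it induces a tree. Call the components of $H-k$ *branches*. A branch is *deep* if it reaches distance $R_1$ from $k$. Any other branch is a whole component of $G-k$.

Call $k$ *rich* if every deep branch contains a target of every covariate. A deep branch has at least $R_1$ vertices, so A2 gives
$$
\mathbb P(k\text{ is not rich})\le dp\,(1-1/\kappa)^{R_1}.\tag{S3}
$$

**Lemma S2.** *Assume A1, A2 and A4. For every $\epsilon>0$ there are $a\in(0,1)$ and $R$ with the following property. If the ball of radius $R$ about $k$ induces a tree, then with probability at least $1-\epsilon$,*
$$
|\det B_{I,T}|\ge a\quad\text{for all }I\subseteq[p]\text{ and all }I\text{-linked }T\subseteq N[k]\text{ with }|T|=|I|.\tag{S4}
$$

*Proof.* Choose $R_1\ge2$ so that the bound in (S3) is at most $\epsilon/2$, and take $R>R_1$. Condition on parent sets for which $k$ is rich.

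*The paths can be taken inside $H$.* For each path in a linking of $T$, let $l$ be the first vertex of its maximal final segment inside $N[k]$. If $l=k$, or if $l$ lies in a branch that is not deep, the path already lies in $H$. Otherwise, replace the part up to $l$ by a path within the branch of $l$ that starts at a target of the same covariate. Different paths have different $l$, so they remain disjoint. Let $u_j$ be the start of the path for covariate $j$, and put $S=\{u_j:j\in I\}$.

*The minor $\det\Sigma_{S,T}$ is bounded below.* The matrix
$$
A=(\Sigma_{H,H})^{-1}=\Omega_{H,H}-\Omega_{H,H^c}(\Omega_{H^c,H^c})^{-1}\Omega_{H^c,H}
$$
has spectrum in $[1/\kappa,\kappa]$. By the Neumann series, an entry of $(\Omega_{H^c,H^c})^{-1}$ between vertices at distance $\ell$ in $G-H$ has absolute value at most $\kappa(1-\kappa^{-2})^\ell$. Outside neighbours of distinct vertices of $H$ are at distance at least $R-R_1$ in $G-H$.

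Let $A^\circ$ have the diagonal of $A$ and the off-diagonal entries of $\Omega_{H,H}$. Then $\|A-A^\circ\|\to0$ uniformly as $R\to\infty$.

In a tree there is at most one system of disjoint paths from $S$ to $T$. Indeed, an edge is used exactly when one of its sides contains different numbers of vertices of $S$ and $T$. So (S1) has a single term for $A^\circ$, and for large $R$,
$$
|\det((A^\circ)^{-1})_{S,T}|\ge\kappa^{-|H|}(2\kappa)^{-2|H|}.
$$
Since $|H|$ is bounded in terms of $d$ and $R_1$, we get $|\det\Sigma_{S,T}|\ge a_1$ for large $R$, where $a_1>0$ depends only on $d$, $\kappa$ and $R_1$.

*Anti-concentration.* Condition also on all entries of $\Psi$ other than the $\psi_{j,u_j}$. Then $\det B_{I,T}$ is affine in each remaining variable, and their product has coefficient $\pm\det\Sigma_{S,T}$.

A variable $\psi$ with density at most $\kappa$ satisfies $\mathbb P(|\alpha\psi+\beta|<t|\alpha|)\le2\kappa t$. Applying this one variable at a time gives
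$$
\mathbb P\big(|\det B_{I,T}|<a_1t^{|I|}\big)\le2\kappa t|I|.
$$
Take $t$ small and sum over the at most $2^{p+d+1}$ pairs $(I,T)$. ∎

### S2.2 The sign argument

**Lemma S3.** *Assume A1, and let $B$ be any $p\times q$ matrix with entries bounded by $\kappa^2$. Suppose that $I_k\subseteq J_k$ and $T_k\subseteq N[k]$ satisfy $|I_k|=|T_k|$ and $|\det B_{I_k,T_k}|\ge a$, where $a\in(0,1)$ and empty determinants equal one. Suppose also that no edge $kl$ has both $l\in T_k$ and $k\in T_l$.*

*For every $\epsilon\in(0,1)$ there is $\eta=\eta(\epsilon,a,p,d,\kappa)>0$ such that, for large $q$, $M_J$ has at least $\sum_k|T_k|-\epsilon q$ singular values larger than $\eta$.*

*Proof.* Put $\rho=\sum_k|T_k|$. For each ordered pair $(k,l)$ of neighbours, choose a sign $z_{kl}$. Let $M_z$ be $M_J$ with the column of edge $kl$ multiplied by $z_{kl}$ within block $k$. Rows and columns have boundedly many non-zero entries, so $\|M_z\|\le C_1$ for a constant $C_1\ge1$.

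Consider the $\rho\times\rho$ minor $f(z)$ whose rows are the sets $I_k$ and whose columns are the coordinates $\Delta_{lk}$ with $l\in T_k$. Expand it along the blocks. Each non-zero term assigns every one of these edges to one of its ends, and its monomial in $z$ records the assignment.

Different terms thus have different square-free monomials. One coefficient is $\pm\prod_k\det B_{I_k,T_k}$. The average of $f(z)^2$ over all signs is the sum of the squared coefficients, so some $z$ has $|f(z)|\ge a^q$. Fix it.

The product of the $\rho$ largest singular values of $M_z$ is at least $|f(z)|$. If $t$ of them are at most $2\eta$, then $(2\eta)^tC_1^m\ge a^q$. Since $m\le(d+1)q$, a small enough $\eta$ gives $t\le\epsilon q/3$. Hence $M_z^\top M_z$ has at most $m-\rho+\epsilon q/3$ eigenvalues in $[0,4\eta^2]$.

By the Weierstrass theorem, there is a polynomial $P$ with
$$
\mathbf 1_{[0,\eta^2]}\le P\le\mathbf 1_{[0,4\eta^2]}+\frac{\epsilon}{3(d+1)}\quad\text{on }[0,C_1^2].
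$$
The diagonal entry of $P(M_z^\top M_z)$ at a coordinate incident to $k$ depends only on the blocks within distance $\deg P+1$ of $k$.

Suppose the ball of radius $\deg P+2$ about $k$ induces a tree. Set $\sigma_k=1$. Moving outwards along each edge from $u$ to $v$, set $\tau_{uv}=\sigma_uz_{uv}$ and $\sigma_v=\tau_{uv}z_{vu}$. Multiply block $u$ and the diagonal coordinate of $u$ by $\sigma_u$, and multiply the column of edge $uv$ by $\tau_{uv}$. This removes every sign from the relevant blocks and leaves the diagonal entry unchanged.

By A1, all but $o(q)$ diagonal entries of $P(M_z^\top M_z)$ and $P(M_J^\top M_J)$ therefore agree. The others lie in $[0,2]$. So the number of eigenvalues of $M_J^\top M_J$ in $[0,\eta^2]$ is at most
$$
\operatorname{tr}P(M_J^\top M_J)\le\operatorname{tr}P(M_z^\top M_z)+o(q)\le m-\rho+2\epsilon q/3+o(q).\qquad∎
$$

*Proof of Lemma 1(b).* By A4, the entries of $B$ are bounded by $\kappa^2$. By Lemma S2, A1 and Markov's inequality, we can choose $a$ so that, with probability at least $1-\epsilon$, (S4) fails at no more than $\epsilon q/(2d+2)$ vertices. This event does not depend on $J$.

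Take a largest allocation for $J$, and replace $T_k$ by the empty set wherever (S4) fails. This loses at most $\epsilon q/2$. Let $I_k$ be the covariates used to link $T_k$, and apply Lemma S3 with $\epsilon/2$. ∎

### S2.3 Regular networks

**Lemma S4.** *Assume A1 and A2, and let $G$ be $d$-regular with $d\ge2$. For an integer $b\ge0$, uniformly over families with $|J_k|\ge b$ for all $k$,*
$$
r_J\ge q\min\{b,\ d/2+1\}-o_{\mathbb P}(q).
$$

*Proof.* All branches are now deep. At a rich vertex $k$, every $T\subseteq N[k]$ with $|T|\le\min\{b,d\}$ is $J_k$-linked. Each neighbour in $T$ is reached through its own branch, and $k$, if it belongs to $T$, is reached through an unused branch.

Orient $G$ so that all in-degrees are $\lfloor d/2\rfloor$ or $\lceil d/2\rceil$. Such an orientation comes from Euler tours, after adding one vertex joined to all others if $d$ is odd.

At a rich $k$, let $T_k$ consist of $k$ and its in-neighbours, cut down to $b$ elements if necessary. This set is linked because $\lceil d/2\rceil+1\le d$. Elsewhere let $T_k$ be empty.

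If every vertex were rich, the total size would be $q\min\{b,d/2+1\}$. By A1 and (S3), the expected fraction of other vertices is arbitrarily small when $R_1$, and then $q$, is large. ∎

*Proof of Corollary 2.* Combine Lemma S4 with the trivial bound $r_J\le\min\{\sum_k|J_k|,m\}$, for $b=p$ and for $b=p-s$. The last assertion follows from Theorem 2. ∎

## S3 Proofs of identification

### S3.1 Preliminaries

Ranks at generic parameters are at least the ranks at any other parameters with the same supports. Take $\Omega=I+\mathrm{Adj}(G)/(2d)$, and draw the non-zero entries of $\Psi$ uniformly from $[1,2]$. This satisfies A4 after enlarging $\kappa$. Lemma 1(b) then shows that, at generic parameters and uniformly in $J$,
$$
\operatorname{rank}M_J\ge r_J-o_{\mathbb P}(q).\tag{S5}
$$
The error term depends only on the supports.

*Proof of Theorem 1(b).* The matrices $\Psi+B\Delta$, for small $\Delta\in\ker M$, form a family of dimension $\operatorname{rank}M_{\rm all}-\operatorname{rank}M$. The matrix $M$ has $(p-s)q$ rows. By (S5) and Lemma S4, the dimension is at least
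$$
q\min\{p,d/2+1\}-(p-s)q-o_{\mathbb P}(q)\ge q/2-o_{\mathbb P}(q).\qquad∎
$$

For part (a), we work on the event that $|\mathrm{ch}(j)|\ge q/(2\kappa)$ for all $j$. Its probability tends to one.

**Lemma S5.** *Assume A3, let $(\Psi,\Omega)$ be generic, and let $q$ be large. Put $h'=h/(2\kappa d)$.*

*(a) If a non-empty set $U$ misses $\mathrm{ch}(j)$ for some $j$, then $|\Gamma(U)|\ge h'|U|$. Moreover, $|\Gamma(U)|>d$ unless $U$ is a single vertex.*

*(b) If $w\ne0$ has at most $d+1$ non-zero entries and $\Sigma w$ vanishes on some $\mathrm{ch}(j)$, then $w$ is a multiple of a column of $\Omega$.*

*(c) If $|T|\le3\le|I|$, then $B_{I,T}$ has rank $|T|$.*

*Proof.* (a) At least $h\min\{|U|,q-|U|\}\ge h|U|/(2\kappa)$ edges leave $U$, which gives the first claim.

Suppose that $|\Gamma(U)|\le d$ and $u=|U|\ge2$. Then $u\le d/h'$, so the small-set condition in A3 applies to $U$ and to $U\cup\Gamma(U)$. Writing $e(U)$ for the number of edges inside $U$, we obtain
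$$
du-e(U)\le1.1(u+d).
$$
For $u=2$ this gives $0.9d\le3.2$. For $u\ge3$, the bound $e(U)\le1.1u$ gives $3(d-2.2)\le1.1d$. Both contradict $d\ge4$.

(b) Apply Lemma S1(b) to $x=\Sigma w$. It gives $|\Gamma(\operatorname{supp}x)|\le d$, so $x$ has one non-zero entry by (a).

(c) Add a vertex for each covariate in $I$, with arcs to its targets. If $T$ is not $I$-linked, Menger's theorem gives a set $Z$ of fewer than $|T|$ vertices meeting all paths from $I$ to $T$. Choose $j\in I$ and $k\in T$ outside $Z$. The component $U$ of $G-Z$ containing $k$ misses $\mathrm{ch}(j)$ and has $|\Gamma(U)|\le2$. But (a) and $d$-regularity give $|\Gamma(U)|\ge d$. So $T$ is linked, and Lemma S1(a) applies. ∎

### S3.2 Proof of Theorem 1(a)

Suppose that a competitor $(\Psi',\Omega')$ satisfies $B\Omega'=\Psi'$ and that $\Omega'$ is not a multiple of $\Omega$. Primes denote its graph, parents and targets. Put $T_k'=\operatorname{supp}\omega'_k$.

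Let $\mathbb F\subset\mathbb R$ be the field generated by the entries of $(\Psi,\Omega)$. The equations $(BA)_{jk}=0$ for $j\notin\mathrm{pa}'(k)$ define a subspace of $\mathcal S_{G'}$ with a basis over $\mathbb F$. After a small perturbation within this subspace, we may assume that $\Omega'$ has entries in $\mathbb F$. By genericity, $\mathbb F$ is a field of rational functions in the true parameters, so its elements can be differentiated with respect to them.

**Step 1: Deleting a covariate leaves few solutions.** Define
$$
K_j=\{A\in\mathcal S_G:(BA)_{ik}=0\text{ whenever }i\ne j\text{ and }i\notin\mathrm{pa}(k)\}.
$$
Define $K_j'$ in the same way from $G'$ and $\mathrm{pa}'$. Since $p-s-1\ge d/2+1$, Lemma S4 and (S5) give $\dim K_j=o_{\mathbb P}(q)$. We may therefore work on an event of probability tending to one on which $\dim K_j=o(q)$ for all $j$.

Let $B_{-j}$ and $\Psi_{-j}$ omit row $j$. Let $n_j$ count the non-zero free parameters of $(\Psi_{-j},\Omega)$, and define $n_j'$ likewise. Let $t_j$ be the transcendence degree of $\mathbb Q(B_{-j})$.

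The map $(\Psi_{-j},\Omega)\mapsto B_{-j}$ has differential $(\Phi,\Delta)\mapsto(\Phi-B_{-j}\Delta)\Sigma$, whose kernel is isomorphic to $K_j$. The Jacobian criterion gives $t_j=n_j-\dim K_j$.

Next, take a basis of $K_j'$ over $\mathbb Q(B_{-j})$, and let $A$ be a combination of its elements with indeterminate coefficients. It is invertible because $\Omega'\in K_j'$. The at most $n_j'$ free entries of $(B_{-j}A,A)$ generate a field that contains $B_{-j}$, and hence also the indeterminates. So $t_j+\dim K_j'\le n_j'$.

The definition of a competitor gives $\sum_jn_j'\le\sum_jn_j$. Therefore
$$
\sum_j\dim K_j'\le\sum_j\dim K_j=o(q).\tag{S6}
$$

**Step 2: A block of $\Sigma\Omega'$ has small rank.** Fix $j$ and $u\in\mathrm{ch}(j)$, and let $D=\partial/\partial\psi_{ju}$. Only row $j$ of $B$ depends on $\psi_{ju}$, and its derivative is row $u$ of $\Sigma$. Differentiating the zeros of $B\Omega'$ gives, for $i\notin\mathrm{pa}'(k)$,
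$$
(B\,D\Omega')_{ik}=\begin{cases}0,&i\ne j,\\-(\Sigma\Omega')_{uk},&i=j.\end{cases}\tag{S7}
$$
In particular, $D\Omega'\in K_j'$.

Let $W_j$ be the submatrix of $\Sigma\Omega'$ with rows in $\mathrm{ch}(j)$ and columns outside $\mathrm{ch}'(j)$. By (S7), its rows lie in the image of $K_j'$ under one fixed linear map. So (S6) gives $\operatorname{rank}W_j=o(q)$.

**Step 3: Most columns of that block vanish.** Fix an integer $R>(1+1/h')(d+1)$. Each $T_k'$ has at most $d+1$ elements, and each vertex lies in at most $d+1$ of these sets. From the non-zero columns of $W_j$ we can therefore select greedily a fixed positive fraction, indexed by $L$, whose sets $T_k'$ are at mutual distance greater than $2R$ in $G$. We claim that the selected columns are linearly independent.

Otherwise there is a non-zero $w=\sum_{k\in L}c_k\omega_k'$ such that $x=\Sigma w$ vanishes on $\mathrm{ch}(j)$. Split $\operatorname{supp}x$ into clusters $U_i$ by joining vertices at distance at most two. Let $x_i$ be the part of $x$ on $U_i$. The sets $\bar U_i=U_i\cup\Gamma(U_i)$ are connected and disjoint, so $\Omega x_i$ is the part of $w$ on $\bar U_i$.

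Suppose that $\operatorname{supp}(\Omega x_i)$ meets $t\ge2$ of the selected sets $T_k'$. Connectedness and the spacing of these sets give $|\bar U_i|\ge tR$. On the other hand, Lemmas S5(a) and S1(b) give
$$
|\bar U_i|\le(1+1/h')|\Gamma(U_i)|\le(1+1/h')(d+1)t<tR.
$$
So each $\Omega x_i$ is supported within a single selected set.

Each $c_k\omega_k'$ is then a sum of some of the vectors $\Omega x_i$. Hence $c_k\Sigma\omega_k'$ vanishes on $\mathrm{ch}(j)$. Column $k$ of $W_j$ is non-zero, so $c_k=0$ for every $k\in L$, a contradiction.

It follows that each $W_j$ has only $o(q)$ non-zero columns.

**Step 4: The two precision matrices agree in most columns.** Every outcome has a covariate outside $\mathrm{pa}'(k)$. By Step 3 and Lemma S5(b), for all but $o(q)$ vertices $k$, the column $\omega_k'$ is a multiple of some column $\omega_{\pi(k)}$. Since $\omega'_{kk}>0$, we have $\pi(k)\in N[k]$.

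Take $k$ such that its ball of radius two induces a tree and $\pi$ is defined throughout that ball. Suppose that $l=\pi(k)\ne k$, and choose a neighbour $v\ne k$ of $l$. Then $v\in T_k'$, so symmetry gives $k\in T_v'=N[\pi(v)]$. Hence $\pi(v)\in N[k]\cap N[v]=\{l\}$. The columns $\omega_v'$ and $\omega_k'$ are then parallel, which contradicts invertibility.

Thus $\omega_k'=\lambda_k\omega_k$ for all but $o(q)$ vertices. Symmetry gives $\lambda_k=\lambda_l$ when two such vertices are adjacent. By edge expansion, deleting $o(q)$ vertices from $G$ leaves a component with $q-o(q)$ vertices. Divide $(\Psi',\Omega')$ by the common value of $\lambda_k$ on this component, which is a positive element of $\mathbb F$. Then
$$
U=\{k:\omega_k'\ne\omega_k\}
$$
has size $o(q)$. It is non-empty by hypothesis, and (S7) holds for the rescaled pair as well.

**Step 5: They agree in every column.** By A3, some $k\in U$ has at most two neighbours in $U$. By symmetry, $\omega_k'$ and $\omega_k$ agree outside $U$. So $T_k'$ contains at least $d-2$ vertices outside $U$, and $T=T_k'\cap U$ has at most three elements.

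Fix $j\notin\mathrm{pa}'(k)$ and $u\in\mathrm{ch}(j)$, and let $D=\partial/\partial\psi_{ju}$. Entries of $\omega_k'$ outside $T$ are zero or are entries of $\Omega$. Hence $D\omega_k'$ is supported on $T$.

There are at least $p-s-1\ge3$ covariates outside $\mathrm{pa}'(k)\cup\{j\}$. The first case of (S7) and Lemma S5(c) give $D\omega_k'=0$. The second case then gives $(\Sigma\omega_k')_u=0$. This holds for every $u\in\mathrm{ch}(j)$, so Lemma S5(b) gives $\omega_k'=\lambda\omega_l$ for some $l$. There are three cases.

- If $l\notin U$, then $\omega_k'$ is parallel to $\omega_l'$, which contradicts invertibility.
- If $l\in U$ and $l\ne k$, then $N[l]$ contains $k$ and at least two neighbours of $k$ outside $U$. These vertices and $l$ span at least five edges on four vertices, which contradicts A3.
- If $l=k$, agreement outside $U$ forces $\lambda=1$, which contradicts $k\in U$.

So no such competitor exists. ∎

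### S3.3 Proof of Corollary 1

Uniformly over the compact support of the prior, the log-likelihood at $(\Psi',\Omega')$ equals
$$
-\frac{t^2}{2}\Big\{\big\|X_0(\Psi'\Omega'^{-1}-B)\Omega'^{1/2}\big\|_F^2+o(1)\Big\}.
$$
The squared norm is continuous and vanishes only on the ray through $(\Psi,\Omega)$. Every neighbourhood of $(\Psi,\Omega)$ has positive prior mass, so the posterior concentrates near that ray.

A point of the prior's support that is close enough to the ray has supports containing the true ones. The sparsity bounds on competitors then force equality. The ratios $\psi_{jk}/\omega_{kk}$ are continuous and constant along the ray. ∎

## S4 Proof of Theorem 2

Let $\epsilon_1\le\epsilon/2$ be a sufficiently small constant multiple of $\epsilon$. We work on the event of Lemma 1(b) for $\epsilon_1$, with its constant $\eta$.

### S4.1 Upper bound

For large $q$, every pair in $\mathcal N$ obeys the deterministic bounds of A4 with $2\kappa$ in place of $\kappa$. Its marginal effects differ from those at the centre by $o(1)$ entrywise. Its matrix $M$ therefore has at least $r-\epsilon_1q$ singular values larger than $\eta/2$. In this subsection $(\Psi,\Omega)$ denotes any such pair, and all bounds are uniform.

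Gaussian and Wishart tail bounds give an event $\mathcal A$, of probability at least $1-(nq)^{-2}$, on which all entries of $\hat B-B$ and $Z=\hat\Sigma-\Sigma$ are $O(a_n)$. Also,
$$
\mathbb E\|\hat B-B\|_F^2\le\frac{Cq}{n\gamma^2}.\tag{S8}
$$
After clipping, the complement of $\mathcal A$ contributes $o(q/n)$ to the risk. On $\mathcal A$, clipping can only reduce the error, so we analyse the unclipped estimates.

Let $K$ be the largest absolute row sum of $\Omega$. Cai, Liu and Luo (2011) show that CLIME has entrywise error at most $4K\lambda$ whenever its tuning parameter satisfies $\lambda\ge K\max_{k,l}|Z_{kl}|$. On $\mathcal A$, the first step of our estimator therefore recovers both supports, and $F=\check\Omega-\Omega$ lies in $\mathcal S_G$ with entries $O(a_n)$.

Expanding the second step gives
$$
2\check\Omega-\check\Omega\hat\Sigma\check\Omega-\Omega=-\Omega Z\Omega-F\Sigma F-FZ\Omega-\Omega ZF-FZF.
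$$
Let $\xi\in\mathcal S_G$ be the restriction of $-\Omega Z\Omega$. On $\mathcal A$,
$$
|\tilde\Omega-\Omega-\xi|^2\le Cqa_n^4=o(q/n).
$$
For symmetric $A$, we have $\operatorname{Var}\operatorname{tr}(A\Omega Z\Omega)=2\operatorname{tr}(A\Omega A\Omega)/(n-p)$. So $\xi$ has mean zero and covariance at most $(C/n)I$.

Put $Q=(I+\gamma M^\top M)^{-1}$, and define $\hat Q$ from $\hat M$ in the same way. On $\mathcal A$, the third step gives
$$
\hat\Omega-\Omega=\hat Q(\tilde\Omega-\Omega)-\gamma\hat Q\hat M^\top(\hat M\Omega).
$$
Here $\|\hat Q-Q\|\le C\gamma a_n=o(1)$ and $\|\gamma\hat Q\hat M^\top\|\le\sqrt\gamma$. Since $M\Omega=0$, we also have $|\hat M\Omega|\le C\|\hat B-B\|_F$. Using (S8),
$$
\mathbb E\big[|\hat\Omega-\Omega-Q\xi|^2\mathbf 1_{\mathcal A}\big]\le\frac qn\Big(\frac C\gamma+o(1)\Big).
$$
Combining this with $\hat\Psi-\Psi=B(\hat\Omega-\Omega)+(\hat B-B)\Omega+(\hat B-B)(\hat\Omega-\Omega)$ yields
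$$
\begin{aligned}
n\,\mathbb E\|\hat\Omega-\Omega\|_F^2&\le C\|Q\|_F^2+Cq/\gamma+o(q),\\
n\,\mathbb E\|\hat\Psi-\Psi\|_F^2&\le C\|M_{\rm all}Q\|_F^2+Cq/\gamma+o(q).
\end{aligned}
$$

Choose an orthonormal eigenbasis of $M^\top M$ that contains a basis of $\ker M_{\rm all}\subseteq\ker M$. At most $m-r+\epsilon_1q$ basis vectors have eigenvalue at most $\eta^2/4$. By Lemma 1(a), at least $m-r_{\rm all}$ of these are annihilated by $M_{\rm all}Q$. On the vectors with larger eigenvalue, $Q$ has norm at most $4/(\gamma\eta^2)$. Therefore
$$
\|Q\|_F^2\le m-r+\epsilon_1q+\frac{Cq}{\gamma^2\eta^4},\qquad
\|M_{\rm all}Q\|_F^2\le C(\delta+\epsilon_1q)+\frac{Cq}{\gamma^2\eta^4}.
$$
Taking $\gamma$ large proves part (a).

### S4.2 Lower bound

We return to the centre $(\Psi,\Omega)$ of $\mathcal N$, and may assume that $\delta>\epsilon q$.

By Lemma 1, $\ker M$ has dimension at least $m-r$. There is also a subspace of dimension at least $r_{\rm all}-\epsilon_1q$ on which $\|B\Delta\|_F\ge\eta|\Delta|$. Their intersection has dimension
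$$
\ell\ge\delta-\epsilon_1q\ge\epsilon q/2.
$$
Let $\Delta_1,\dots,\Delta_\ell$ be an orthonormal basis of it. For $\sigma\in\{\pm1\}^\ell$ and a small constant $t>0$, set
$$
\Delta_\sigma=\frac t{\sqrt n}\sum_i\sigma_i\Delta_i,\qquad(\Psi_\sigma,\Omega_\sigma)=(\Psi+B\Delta_\sigma,\ \Omega+\Delta_\sigma).
$$

By Hoeffding's inequality, at least half of the sign vectors make every entry of $\Delta_\sigma$ of order $O(a_n)$. For large $q$, the corresponding pairs lie in $\mathcal N$.

A Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}$ of the cube. We can therefore select at least $e^{\ell/8}/2$ of these sign vectors at mutual Hamming distance at least $\ell/4$. Distinct selected vectors satisfy
$$
\|\Psi_\sigma-\Psi_{\sigma'}\|_F^2\ge\eta^2t^2\ell/n.
$$

All these pairs have marginal effects exactly $B$. Whatever the design, the data have the same mean under each of them. Their precision matrices have spectra in $[1/(2\kappa),2\kappa]$, so the Kullback–Leibler divergence between any two is at most
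$$
Cn|\Delta_\sigma-\Delta_{\sigma'}|^2\le Ct^2\ell.
$$
For small $t$, Fano's inequality shows that every estimator has risk at least a constant multiple of $\eta^2t^2\ell/n$ at one of these pairs. Since $\ell\ge\delta-\epsilon q$, this proves part (b). ∎
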